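# Invariant prediction without invariant selection: attaining the FAIRM oracle in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** FAIRM (Li and Zhang, 2024) predicts from the best invariant subset of features. This oracle is fair in environments that were never observed. However, an efficient algorithm was known only for linear heads under an anchor condition, and selecting the subset is NP-hard. We show that selection can be bypassed. For every fixed $\epsilon$, a semidefinite program of polynomial size yields a randomized rule that is $\epsilon$-multi-calibrated in every unseen environment, satisfies $\epsilon$-statistical parity, and has risk within $\epsilon$ of the oracle. No anchor is needed, and the oracle may use arbitrarily many features. Its head may be any bounded Lipschitz function under a Gaussian design, or any bounded Lipschitz multi-index function under a sub-Gaussian design. In Gaussian linear models, the exponent of the dimension is an absolute constant. Unless NP = RP, no efficient method that returns a subset or a linear rule has such a guarantee, and no efficient method has it once FAIRM's second constraint is removed.

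## 1 Introduction

A risk score fitted in a few hospitals is often used in many others. It should stay accurate there, and a given score should mean the same thing in each of them. Invariance methods pursue these goals in two stages. They first select features whose relation to the outcome is stable, and then regress on those features.

The first stage is a combinatorial search, and recent work shows that it is intractable. A user, however, needs only the predictions. This paper asks whether the accuracy and fairness of the best invariant subset can be obtained without finding any such subset. For the notion of invariance introduced by Li and Zhang (2024), the answer is yes.

### 1.1 Problem description

Each environment $e\in\mathcal E_{all}$ is a law $P^e$ of $(x,y)\in\mathbb R^p\times\mathbb R$. We observe at least $n$ independent samples from each environment in $\mathcal E_{tr}=\{1,\dots,K\}\subseteq\mathcal E_{all}$, and $N$ samples in total. The set $\mathcal E_{all}$ may be infinite. Throughout, $E_ey^2\le1$ and $E_ey$ does not depend on $e$. The latter is necessary for an invariant set to exist.

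A rule $f$ sees $x$ but not $e$. It may use fresh independent randomness for each prediction.

**Domain generalization.** Let $R^e(f)=E_e(y-f(x))^2$. We compare $f$ with an oracle $f^*$ through $\sup_{e\in\mathcal E_{all}}\{R^e(f)-R^e(f^*)\}$.

**Algorithmic fairness.** We require multi-calibration (Hébert-Johnson et al., 2018) in the uniform form used by Li and Zhang, together with statistical parity.

**Definition 1 (Fairness).** A rule $f$ with finitely many values is *$\epsilon$-fair* if

1. $|E_e[y\mid f(x)=v]-v|\le\epsilon$ for every $e\in\mathcal E_{all}$ and every value $v$;
2. the laws of $f(x)$ in any two environments are within $\epsilon$ in total variation.

Given a class $\mathcal F_w$ of heads, full-information FAIRM calls $S\subseteq[p]$ feasible when

$$E_e[y\,u(x_S)]\quad\text{and}\quad E_e[u(x_S)^2]\quad\text{do not depend on }e\in\mathcal E_{all},\ \text{for all }u\in\mathcal F_w.\tag{1}$$

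For bounded Lipschitz heads, polarization shows that the feasible sets form the family

$$\mathcal S^*=\{S:\ \text{the law of }x_S\text{ and }E_e[y\mid x_S]\text{ do not depend on }e\}.$$

We call these sets *invariant*. The oracle is the best rule $w(x_S)$ with $S\in\mathcal S^*$ and $w\in\mathcal F_w$.

### 1.2 Related works

Invariant prediction (Peters et al., 2016; Arjovsky et al., 2019; Fan et al., 2024) usually constrains only the conditional law or mean of $y$. Li and Zhang (2024) add the second constraint in (1). Their efficient algorithm uses linear heads. It requires an optimal set to contain an *anchor*, a feature that belongs to no invariant set reaching outside it. They propose Lipschitz heads and linear representations $V^\top x$ as extensions.

Gu et al. (2025) prove that deciding whether a nontrivial invariant set exists is NP-hard. They note that FAIRM's second constraint does not change this, and suggest that it is superfluous. Zhou et al. (2026) give a conditional hardness result for recovering invariant subspaces. Zhang et al. (2026) approach selection by mixed-integer programming. Pfister et al. (2021) average predictors over invariant sets, but the sets must first be found.

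Our method combines ideas from several areas. Enlarging the output class to avoid NP-hardness goes back to Pitt and Valiant (1988), and agnostic learning by polynomials to Kalai et al. (2008). Eban et al. (2014) and Farnia and Tse (2016) study minimax prediction from low-order marginals. Bertsimas and Popescu (2005) bound probabilities by polynomial certificates.

The closest technique is moment matching in testable learning (Gollakota et al., 2023; Klivans et al., 2024; Chandrasekaran et al., 2026). That work uses samples from the target distribution and sandwiching polynomials for the comparison class. We have no target samples, and we certify only the rule that we output. As a result, ordinary $L^4$ approximation of the oracle suffices.

### 1.3 Our contributions

We give a polynomial-time approximation scheme for FAIRM that places no restriction on how the invariant sets overlap. Its fairness guarantee needs no model for the data (Theorem 1). Its accuracy guarantee covers nonparametric Lipschitz heads in arbitrarily many variables (Theorem 2). To our knowledge, this is the first efficient algorithm with these guarantees without an anchor, even for linear heads.

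In Gaussian linear models, a second algorithm runs in time $C_\epsilon\,\mathrm{poly}(p,N)$. Its sample size is polynomial in the sparsity and in $1/\epsilon$, and logarithmic in $p$ (Theorem 3).

We then show why the result takes this form. On instances that our algorithms solve, it is NP-hard to find an invariant set, or a nearly calibrated linear rule, that explains any fixed fraction of the variance (Theorem 4). Without the second constraint in (1), prediction itself is NP-hard (Theorem 5). Thus that constraint leaves selection hard but makes prediction tractable. Theorem 5 also shows that the extension to linear representations is intractable.

### 1.4 Organization and notation

Section 2 introduces the relaxation, and Section 3 its empirical version. Section 4 treats linear models, Section 5 gives the lower bounds, and Section 6 concludes. All proofs are in the supplement that follows.

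We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_q$ for the $L^q(P^1)$ norm. The sum of the absolute entries of a matrix, or of the absolute coefficients of a polynomial, is $|\cdot|_1$. The map $\mathrm{clip}$ projects $\mathbb R$ onto $[-1,1]$. Constants $C$ are absolute, and $C_\kappa$ depends only on $\kappa$. We assume $p\ge2$, $\epsilon\le 1$ and $\delta\le1/2$.

## 2 A relaxation of the full-information oracle and its properties

### 2.1 Invariant polynomials

Fix an integer $m\ge1$. The *moments of* $T\subseteq[p]$ are $E_ex^\alpha$ for degrees at most $4m$ and $E_e[yx^\alpha]$ for degrees at most $2m$, where $\alpha$ is supported in $T$. Let $\mathcal S_m$ consist of the sets whose moments are finite and do not depend on $e\in\mathcal E_{all}$. These are the feasible sets of (1) for polynomial heads of degree $2m$. When $P^1$ has all moments, $\mathcal S^*\subseteq\mathcal S_m$.

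Let $\mathcal L$ be the linear span of the monomials of degree at most $4m$ whose supports lie in $\mathcal S_m$. This space is determined by the sets of at most $4m$ features.

The key observation is that *every subset of an invariant set is invariant*. Hence $\mathcal L$ contains every polynomial of degree at most $4m$ in $x_S$, for every $S\in\mathcal S^*$ of any size. This hereditary property fails when only conditional means are constrained.

### 2.2 Out-of-distribution performance of the relaxation

We look for a randomized representation with $J$ values, whose probabilities are close to members of $\mathcal L$. Let $Q_1,\dots,Q_J\in\mathcal L$ have degree at most $2m$, and let $H\in\mathcal L$. Suppose that

$$Q_k(x)\ge0\quad\text{and}\quad H(x)\ge\Big(\sum_kQ_k(x)-1\Big)^2\qquad\text{for all }x\in\mathbb R^p.\tag{2}$$

Put $\nu_k=Q_k/\sum_lQ_l$, with $\nu_k=1/J$ where the denominator vanishes.

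**Proposition 1 (A certificate of invariance).** *Under (2), every $e\in\mathcal E_{all}$ satisfies*

$$\sum_k|E_e\nu_k-E_1Q_k|\le\sqrt{E_1H},\qquad\sum_k|E_e[y\nu_k]-E_1[yQ_k]|\le\sqrt{E_1H}.$$

Proposition 1 controls all environments through one number computed in a training environment. Moreover, (2) is a convex constraint.

To place the oracle inside this convex set, we round its predictions. The tuning parameters are

$$h=\frac1{\lceil16/\epsilon\rceil},\quad J=\frac2h+1,\quad\lambda=\frac\epsilon8,\quad\theta=\frac\lambda J,\quad\eta=\frac{\epsilon\,\theta^{3/2}}{40}\asymp\epsilon^4.\tag{3}$$

Let $v_1,\dots,v_J$ be the grid $-1,-1+h,\dots,1$, and define

$$\psi_k(t)=\cos\Big(\frac{\pi(t-v_k)}{2h}\Big)1\{|t-v_k|\le h\}.$$

Each $\psi_k$ is $(2/h)$-Lipschitz, and $\sum_k\psi_k^2=1$ on $[-1,1]$.

**Definition 2 (Approximable rules).** Let $f^*=w(x_S)$ take values in $[-1,1]$, with $S\in\mathcal S^*$. We call $f^*$ *$(m,B)$-approximable* if there are polynomials $u_1,\dots,u_J$ in $x_S$, of degree at most $m$, such that

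$$\max_k\|u_k-\psi_k(f^*)\|_4\le\eta/\sqrt J\qquad\text{and}\qquad\sum_k|u_k|_1^2\le B.$$

For such a rule, $Q_k=u_k^2$ and $H=(\sum_ku_k^2-1)^2$ satisfy (2), and $E_1H$ is small. The approximation is required in a single training environment only.

## 3 A training environment-based algorithm

### 3.1 The empirical relaxation

**Algorithm 1.** *Input:* the training data and $\epsilon,m,B,\gamma$.

**Step 1: Filtering.** In each training environment, estimate the moments of all sets $T$ with $|T|\le4m$ by median of means. Retain $T$ if none of its estimated moments differs by more than $\gamma/2$ between two training environments. Delete feature $j$ if $\{j\}$ is not retained. Let $\widehat{\mathcal L}$ be the span of the monomials of degree at most $4m$ with retained supports. Let $\widehat E$ be the linear functional given by the estimates in environment 1.

**Step 2: Estimating the representation.** Let $z_m(x)$ list the monomials of degree at most $m$. For symmetric matrices $G_1,\dots,G_J,\Gamma$, put $Q_k=z_m^\top G_kz_m$ and $H=z_{2m}^\top\Gamma z_{2m}$. Write $\sum_kQ_k-1=c^\top z_{2m}$. Solve the semidefinite program

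$$\begin{aligned}\text{minimize}\quad&\sum_k\widehat E[(v_k^2-2v_ky)Q_k]\\ \text{subject to}\quad&G_k\succeq0,\quad\Gamma\succeq cc^\top,\quad Q_k,H\in\widehat{\mathcal L},\quad\widehat EH\le10\eta^2,\\&\textstyle\sum_k|G_k|_1\le B,\quad|\Gamma|_1\le(B+1)^2.\end{aligned}\tag{4}$$

Define $\nu_k$ from the solution as in Section 2.2. Set $a_k=\widehat EQ_k$ and $b_k=\widehat E[yQ_k]$.

**Step 3: Estimating the head.** Given $x$, draw $k$ with probability $(1-\lambda)\nu_k(x)+\theta$ and predict

$$\hat f(x)=\frac{(1-\lambda)b_k+\theta\sum_lb_l}{(1-\lambda)a_k+\theta}.\tag{5}$$

The rule $\hat f$ may depend on all remaining features, although they need not be jointly invariant.

### 3.2 Theoretical properties

**Condition 3.1 (Training tails).** For some $\kappa\ge1$, in each training environment, $y$ and every $x_j$ have $L^q$ norm at most $\kappa\sqrt q$ for all $q\ge1$.

**Condition 3.2 (Diversity).** For some $\gamma\in(0,1]$, every $T\notin\mathcal S_m$ with $|T|\le4m$ has a moment that differs by more than $\gamma$ between two training environments.

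Condition 3.2 is the diversity condition of Li and Zhang, stated for polynomial heads and imposed only on small sets. It does not bound the size of the shifts in unseen environments. Those environments need not overlap with the training ones.

**Theorem 1 (Fairness and domain generalization of Algorithm 1).** *Assume Conditions 3.1 and 3.2. Let $B\ge1$ and*

$$n\ge(C\kappa m)^{Cm}\,(\gamma^{-2}+B^4\eta^{-4})\log(pK/\delta).$$

*Algorithm 1 runs in time polynomial in $N$ and $p^m$. With probability at least $1-\delta$:*

*(a) $\hat f$ is $\epsilon$-fair;*

*(b) $\sup_{e\in\mathcal E_{all}}\{R^e(\hat f)-R^e(f^*)\}\le\epsilon$ for every $(m,B)$-approximable $f^*$.*

Part (a) does not involve approximability. A degree that is too small may therefore cost accuracy, but it does not cost fairness.

**Remark 1.** The proof uses two properties of Step 1: it retains every small set in $\mathcal S^*$, and it retains only sets in $\mathcal S_m$. If diversity is assumed for Lipschitz heads instead, any two-sample procedure in dimension $4m$ with these properties can be substituted.

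**Remark 2.** We treat semidefinite programs as solved exactly. Ours have explicitly bounded feasible sets. After the linear constraints are loosened by an exponentially small amount, the ellipsoid method solves them to exponentially small error in polynomial time. The proofs have room for such errors. Indeed, by Hölder's inequality, the relevant moments of the remaining features are bounded uniformly over $\mathcal E_{all}$.

### 3.3 Nonlinear heads

The next result shows that $m$ can be chosen independently of both $p$ and $|S|$.

**Theorem 2 (Nonparametric FAIRM in polynomial time).** *Let $L\ge1$. Consider all rules $f^*$ of one of the following types, where $S\in\mathcal S^*$, $|S|\le s$, and $w$ is an $L$-Lipschitz function into $[-1,1]$.*

*(a) $f^*=w(x_S)$, where under $P^1$ the vector $x_S$ is centered Gaussian with covariance eigenvalues in $[\kappa^{-2},\kappa^2]$. Take $m=\lceil C(\kappa L)^4\epsilon^{-17}\rceil$.*

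*(b) $f^*=w(V^\top x_S)$, where $V$ has $d$ columns of norm at most 1, and $\|(V^\top x_S)_i\|_q\le\kappa\sqrt q$ for all $i$ and all $q\ge1$. Take $m=\lceil Cd^3(\kappa L)^2\epsilon^{-11}\rceil$.*

*Assume Conditions 3.1 and 3.2, and let $n\ge(ms)^{Cm}\gamma^{-2}\log(pK/\delta)$. With probability at least $1-\delta$, Algorithm 1 with $B=(8ms)^{2m}$ returns an $\epsilon$-fair rule such that*

$$\sup_{f^*}\ \sup_{e\in\mathcal E_{all}}\{R^e(\hat f)-R^e(f^*)\}\le\epsilon.$$

For fixed $\epsilon,\kappa,L,d$, time and sample size are polynomial even when $s=p$. For smaller $s$, the dimension enters the sample size only through $\log p$. Neither part assumes a model for $E_e[y\mid x]$.

We have not optimized the powers of $\epsilon$. Some power is to be expected in the exponent. With one environment and one ReLU head, statistical-query algorithms already require complexity $p^{\mathrm{poly}(1/\epsilon)}$ (Diakonikolas et al., 2020).

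## 4 The relaxation in linear models

We now turn to the Gaussian setting of Li and Zhang's fairness guarantee (their Corollary 1), with the anchor removed. Write $M^e=E_e[xy]$.

**Condition 4.1 (Gaussian linear environments).** In every environment, $x\sim N(0,\Sigma^e)$ with $\Sigma^e\preceq\kappa^2I$, and $E_e[y\mid x]$ is linear. Also $\Sigma^1\succeq\kappa^{-2}I$. For every $T\notin\mathcal S^*$ with $|T|\le2$, some entry of $\Sigma^e_{T,T}$ or $M^e_T$ differs by more than $\gamma$ between two training environments.

Here a set is invariant exactly when all its singletons and pairs are. Take $X\succeq\beta\beta^\top$ with $X_{jl}=0$ unless $\{j,l\}\in\mathcal S^*$. Define

$$Z=\beta^\top x+(x^\top Wx)^{1/2}\,\xi,\qquad W=X-\beta\beta^\top,\tag{6}$$

where $\xi\sim N(0,1)$ is independent. Then $E_eZ^2=\langle X,\Sigma^e\rangle$ and $E_e[yZ]=\beta^\top M^e$ do not depend on $e$. Thus $Z$ satisfies both FAIRM constraints for linear heads. The added noise offsets the changes in the variance of $\beta^\top x$.

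**Example 1.** Let $\Sigma^1=I$ and $M^1=\mu\mathbf1$. Suppose that all singletons are invariant, and that the non-invariant pairs are the edges of a graph $\mathcal G$. The oracle explains variance $\mu^2\alpha(\mathcal G)$, where $\alpha$ is the independence number. For fixed $X$, the largest value of $\mathbf1^\top\beta$ is $(\mathbf1^\top X\mathbf1)^{1/2}$. Hence the best rule (6) explains $\mu^2\vartheta(\mathcal G)$, where $\vartheta\ge\alpha$ is the theta function of Lovász (1979).

Two invariant moments give calibration once $Z$ is nearly Gaussian, and this holds when $\|W\|_{op}$ is small. Algorithm 2 enforces it by a bounded search. The search is in the spirit of correlation rounding (Barak et al., 2011; Guruswami and Sinop, 2012).

**Algorithm 2.** *Input:* the training data, a tolerance $\epsilon_0\le1$, and $s,\kappa,\gamma$.

**Step 1: Filtering.** Hold out half of the sample from environment 1. Filter singletons and pairs as before, using estimates of $\Sigma^e$ and $M^e$. Then multiply $y$ by $\tau=\epsilon_0/(8+\kappa^4)$. Use (3) with $\epsilon=\tau^3$, and put $\chi=(\eta h/(5\kappa))^2$.

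**Step 2: Estimating the representation.** For each $R\in\epsilon\mathbb Z\cap[-2,2]$, let $\mathcal C_R$ be the set of $(\beta,X)$ such that $X$ is supported on retained singletons and pairs, and

$$X\succeq\beta\beta^\top,\quad|X|_1\le s,\quad\operatorname{tr}X\le\kappa^2\tau^2,\quad\langle X,\widehat\Sigma^1\rangle-2\beta^\top\widehat M^1\le R.$$

Starting from $\mathcal C=\mathcal C_R$, run the following recursion to depth $30/\chi^2$, abandoning empty sets.

- Minimize $2|\beta|^2+\|X\|_F^2$ over $\mathcal C$. If $\|W\|_{op}\le\chi$, record the minimizer.
- Otherwise, let $u$ be a top unit eigenvector of $W$. For each $c$ in a grid of $[-1,1]$ with mesh at most $\sqrt\chi$, recurse on $\mathcal C\cap\{u^\top Xu-2c\,u^\top\beta+c^2\le\chi/4\}$.

Keep a recorded pair with the least $R$, and let $\nu_k(x)=E_\xi\,\psi_k^2(\mathrm{clip}\,Z)$.

**Step 3: Estimating the head.** Let $a_k$ and $b_k$ be median-of-means estimates of $E_1\nu_k$ and $E_1[y\nu_k]$ from the held-out data. Output the rule (5) divided by $\tau$.

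**Theorem 3 (Guarantee for Algorithm 2).** *Assume Conditions 3.1 and 4.1. Let $\beta^*$ be the coefficient vector of the best linear rule on an invariant set of size at most $s$. Suppose that*

$$n\ge C_\kappa(\gamma^{-2}+s^2\epsilon_0^{-C})\log(pK/\delta).$$

*Algorithm 2 runs in time $\exp(C_\kappa\epsilon_0^{-C})\,(pN)^C$. With probability at least $1-\delta$, its output is $\epsilon_0$-fair and satisfies*

$$\sup_{e\in\mathcal E_{all}}\{R^e(\hat f)-R^e(x^\top\beta^*)\}\le\epsilon_0.$$

## 5 Computational lower bounds

In this section, $(x,y)$ is jointly Gaussian with $E_ey^2=1$ and $\frac12I\preceq\Sigma^e\preceq\frac32I$. Algorithms receive the exact training covariances, run in randomized polynomial time, and must succeed with probability at least $2/3$.

**Theorem 4 (Subsets and linear rules cannot be found).** *Fix $c\in(0,1/8)$. Consider instances with two training environments that satisfy Condition 4.1 with $\gamma=1/(3p)$ and have oracle risk at most $7/8$. Unless NP = RP, no algorithm can output, on all these instances, either*

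*(a) a set $S\in\mathcal S^*$ with $R^1(E_1[y\mid x_S])\le1-c$; or*

*(b) a vector $\beta$ with $R^1(\beta^\top x)\le1-c$ and $\sup_eE_e|E_e[y\mid\beta^\top x]-\beta^\top x|\le c^3/200$.*

On the same instances, Algorithm 2 returns an $\epsilon_0$-fair rule with risk at most $7/8+\epsilon_0$. The next result shows that two neighboring problems cannot be solved by enlarging the output class.

**Theorem 5 (Limits of the relaxation).** *Modify FAIRM in one of two ways:*

*(a) call $S$ invariant whenever $E_e[y\mid x_S]$ does not depend on $e$;*

*(b) keep both constraints in (1), but replace subsets by linear representations $V^\top x$.*

*Suppose that every representation invariant on $\mathcal E_{tr}$ is invariant on $\mathcal E_{all}$, and let $f^*$ be the resulting linear oracle. Unless NP = RP, no algorithm can always output an efficiently evaluable, possibly randomized, rule $f$ with $\sup_e\{R^e(f)-R^e(f^*)\}\le1/100$.*

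Part (a) complements Gu et al. (2025) by allowing arbitrary rules at a constant error. Part (b) holds already when $V$ has one column.

## 6 Discussion

For FAIRM over subsets, invariant prediction is tractable although invariant selection is not. The reason is that invariance passes to subsets. Low-degree functions of all invariant sets therefore lie in one linear space, which can be found by examining small sets. Of the two extensions proposed by Li and Zhang, Lipschitz heads are tractable under the designs of Theorem 2, while linear representations are intractable under diversity alone.

Our results concern polynomial-time solvability. The dependence on $\epsilon$ is far from practical, and we make no claim of optimal statistical rates. Two questions remain open. One is whether a deterministic nonlinear rule can attain Theorem 1. The other is whether Theorem 2(a) extends to strongly log-concave designs.

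## Supplement: proofs

### A Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1.* Let $\Delta=\sum_kQ_k-1$. Since $Q_k\ge0$, we have $\sum_k|\nu_k-Q_k|=|\Delta|$ everywhere. Membership in $\mathcal L$ gives

$$E_eQ_k=E_1Q_k,\qquad E_e[yQ_k]=E_1[yQ_k],\qquad E_e\Delta^2\le E_eH=E_1H.$$

The two sums are thus at most $E_e|\Delta|$ and $E_e|y\Delta|$. Apply Cauchy–Schwarz and $E_ey^2\le1$. ∎

Write $F(a,b)=\sum_k(v_k^2a_k-2v_kb_k)$. Note that $\psi_k(t)\ne0$ implies $|v_k-t|\le h$. Hence every $[-1,1]$-valued random variable $t$ satisfies

$$\sum_kE_e[(v_k^2-2v_ky)\psi_k^2(t)]\le E_e[t^2-2ty]+4h.\tag{7}$$

**Lemma 1 (The head).** *Let $\nu(x)$ be a probability vector. Suppose that $\sum_k|E_e\nu_k-a_k|\le5\eta$ and $\sum_k|E_e[y\nu_k]-b_k|\le5\eta$ for all $e$. Then the rule (5) is $\epsilon$-fair, and*

$$R^e(\hat f)\le E_ey^2+F(a,b)+15\eta+\epsilon/2\qquad\text{for all }e.$$

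*Proof.* Let $\Phi$ be the index drawn in Step 3. Put $P_k=P^e(\Phi=k)\ge\theta$ and $Y_k=E_e[y1\{\Phi=k\}]$. We have $|\sum_lb_l-E_ey|\le5\eta$. So the numerator and denominator of (5) are within $5\eta\le\theta/2$ of $Y_k$ and $P_k$, respectively.

Cauchy–Schwarz gives $|Y_k/P_k|\le\theta^{-1/2}$. The value (5) therefore differs from $E_e[y\mid\Phi=k]=Y_k/P_k$ by at most

$$\frac{5\eta(1+\theta^{-1/2})}{\theta/2}\le20\eta\,\theta^{-3/2}=\epsilon/2.$$

Averaging over indices that share a value proves multi-calibration. The laws of $\Phi$ in two environments are within $5\eta$ in total variation, which proves parity.

The conditional mean minimizes the risk among functions of $\Phi$. Hence $R^e(\hat f)\le R^e(v_\Phi)+\epsilon^2/4$. A grid point drawn from $\nu$ has risk at most $E_ey^2+F(a,b)+15\eta$. A uniform grid point has risk at most 2, and it is used with probability $\lambda$. Finally, $2\lambda+\epsilon^2/4\le\epsilon/2$. ∎

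*Proof of Theorem 1.* The program (4) has size polynomial in $J$ and $p^m$, which gives the running time.

**Estimation.** By Hölder's inequality, each monomial in Step 1 has $L^2$ norm at most $(8\kappa^2m)^{2m}$. There are at most $2K(p+1)^{4m}$ moments. By the median-of-means bound, with probability at least $1-\delta$ all errors are at most

$$\rho=C(8\kappa^2m)^{2m}\sqrt{m\log(pK/\delta)/n}\le\min\{\gamma/4,\ \eta^2/(B+1)^2\}.$$

We work on this event. Step 1 then retains exactly the sets in $\mathcal S_m$ of size at most $4m$, so $\widehat{\mathcal L}=\mathcal L$.

**Fairness.** The program is feasible: take $Q_1=1$ and all other polynomials zero. Its solution satisfies (2), and $E_1H\le10\eta^2+\rho(B+1)^2\le11\eta^2$. Also,

$$\sum_k|a_k-E_1Q_k|\le\rho B\le\eta,$$

and likewise for $b_k$. Since $\sqrt{11}+1<5$, Proposition 1 gives the hypotheses of Lemma 1. This proves (a).

**Accuracy.** Take $u=(u_k)$ from Definition 2, and let $g=(\psi_k(f^*))_k$. Then $|g|=1$. The triangle inequality in $L^2$, applied to $\sum_k(u_k-g_k)^2$, gives $\big\||u-g|\big\|_4\le\eta$. Thus

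$$\Big\|\sum_k|u_k^2-g_k^2|\Big\|_2\le\big\||u-g|\,|u+g|\big\|_2\le\eta(2+\eta)\le3\eta.\tag{8}$$

Let $G_k$ be the outer product of the coefficient vector of $u_k$ with itself, and let $\Gamma=cc^\top$. Then $Q_k=u_k^2$ and $H=(|u|^2-1)^2$ are polynomials in $x_S$. They belong to $\widehat{\mathcal L}$, because all subsets of $S$ are invariant. The norm constraints hold because $|G_k|_1=|u_k|_1^2$ and $|c|_1\le B+1$. By (8), $\widehat EH\le9\eta^2+\eta^2$. So this point is feasible.

By (7), (8) and $\|1+2|y|\|_2\le3$, its objective value is at most

$$E_1[f^{*2}-2yf^*]+4h+9\eta+3\rho B.$$

This also bounds the optimal value $F(a,b)$. Since $S\in\mathcal S^*$, the expectation above equals $R^e(f^*)-E_ey^2$ for every $e$. Lemma 1 now gives

$$R^e(\hat f)-R^e(f^*)\le4h+27\eta+\epsilon/2\le\epsilon.\qquad∎$$

### B Proof of Theorem 2

Let $T_\omega$ multiply the degree-$l$ Hermite component of a function by $\omega^l$. We use complex hypercontractivity (Weissler, 1979; see also Eskenazis and Ivanisvili, 2020, Proposition 14). In every dimension, $T_\omega$ is a contraction on $L^4$ of the standard Gaussian measure whenever

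$$\Big|\arg\frac{1-\omega}{1+\omega}\Big|\le\frac\pi3,\quad\text{that is, }|\omega\pm i/\sqrt3|\le2/\sqrt3\text{ for both signs}.\tag{9}$$

The next proof uses the Maurey–Pisier rotation. Its use of a conformal map follows Mendel and Naor (2014) and Eskenazis and Ivanisvili (2020).

**Lemma 2 (Dimension-free approximation).** *Let $g:\mathbb R^s\to[0,1]$ be $\Lambda$-Lipschitz, with $\Lambda\ge1$, and let $0<\eta'\le1/2$. Some polynomial of degree at most $C(\Lambda/\eta')^3\log(\Lambda/\eta')$ is within $\eta'$ of $g$ in $L^4$ of the standard Gaussian measure.*

*Proof.* Norms here refer to the standard Gaussian measure. Let $z,z'$ be independent standard Gaussian vectors, and put $z_t=z\cos t+z'\sin t$. For each $t$, the vectors $z_t$ and $dz_t/dt$ are independent standard Gaussians. Integrating $\nabla g(z_t)\cdot dz_t/dt$ gives $\|g(z)-g(z_t)\|_4\le3^{1/4}\Lambda t$. This holds first for smooth $g$, and then in general by mollification. Fix $t=\eta'/(4\Lambda)$. Mehler's formula and Jensen's inequality give

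$$\|g-T_{\cos t}\,g\|_4\le\eta'/2.$$

Define $\varphi$ on the open unit disc by

$$\frac{1-\varphi(\zeta)}{1+\varphi(\zeta)}=\Big(\frac{1-\zeta}{1+\zeta}\Big)^{2/3}.$$

It is holomorphic, takes values in the region (9), and satisfies $\varphi(0)=0$. Expand the $L^2$-valued holomorphic function $T_{\varphi(\zeta)}g$ as $\sum_j\zeta^jc_j$. Since $\varphi(\zeta)^l=O(\zeta^l)$ and $\varphi$ has real coefficients, $c_j$ is a real polynomial of degree at most $j$. We have $\|T_{\varphi(\zeta)}g\|_4\le1$ on the disc. Cauchy's estimate, applied after pairing with test functions, gives $\|c_j\|_4\le1$.

Let $\zeta_0\in(0,1)$ solve $(1-\zeta_0)/(1+\zeta_0)=\tan^3(t/2)$. Then $\varphi(\zeta_0)=\cos t$ and $1-\zeta_0\ge t^3/8$. Hence

$$\Big\|T_{\cos t}\,g-\sum_{j\le m}\zeta_0^jc_j\Big\|_4\le\frac{\zeta_0^{m+1}}{1-\zeta_0}\le8t^{-3}e^{-mt^3/8}.$$

This is at most $\eta'/2$ once $m\ge Ct^{-3}\log(1/t)$. ∎

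*Proof of Theorem 2.* In both cases, $m\ge\max\{\kappa,J,1/\eta\}$. So the stated sample size meets the requirement of Theorem 1, and it remains to verify Definition 2. Put $\eta'=\eta/\sqrt J\asymp\epsilon^{9/2}$.

**(a)** Let $z=(\Sigma^1_{S,S})^{-1/2}x_S$, where $\Sigma^1_{S,S}$ is the covariance of $x_S$ under $P^1$. As a function of $z$, each $\psi_k(f^*)$ is $(2\kappa L/h)$-Lipschitz. Lemma 2 supplies $u_k$ of the stated degree, and $\sum_k\|u_k\|_2^2\le(1+\eta)^2\le4$.

By the three-term recurrence, the normalized Hermite polynomial of degree $l$ has coefficient norm at most $2^l$. Each $z_i$ is a linear form in $x_S$ with coefficient norm at most $\kappa\sqrt s$. There are at most $(s+1)^m$ Hermite products of degree at most $m$. Cauchy–Schwarz therefore gives

$$|u_k|_1\le(s+1)^{m/2}(2\kappa\sqrt s)^m\|u_k\|_2.$$

It follows that $\sum_k|u_k|_1^2\le(8ms)^{2m}$.

**(b)** We use Fourier mollification, as in Diakonikolas et al. (2010). The function $g=\psi_k\circ w$ on $\mathbb R^d$ is $\Lambda$-Lipschitz with $\Lambda=2L/h$. Let $\xi\in\mathbb R^d$ have independent coordinates with density proportional to $(\sin t/t)^4$. This density has variance $3/4$, and its Fourier transform is supported in $[-4,4]$.

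Put $\sigma=\eta'/(2\Lambda\sqrt d)$ and $\tilde g(t)=Eg(t+\sigma\xi)$. Then $|\tilde g-g|\le\eta'/2$. The function $\tilde g$ is bounded by 1 and has spectrum in $[-4/\sigma,4/\sigma]^d$. By Bernstein's inequality for band-limited functions, its partial derivatives of order $j$ are bounded by $(4/\sigma)^j$.

Let $u_k$ be its degree-$m$ Taylor polynomial at 0, evaluated at $t=V^\top x_S$. With $j=m+1$, the remainder is at most $(4|t|_1/\sigma)^j/j!$. Since $\big\||t|_1\big\|_{4j}\le2d\kappa\sqrt j$, the $L^4$ norm of the remainder is at most

$$\Big(\frac{8\mathrm e\,d\kappa}{\sigma\sqrt j}\Big)^j\le2^{-j}\le\eta'/2.$$

Here we used $m\ge(16\mathrm e\,d\kappa/\sigma)^2$, which holds for the stated $m$.

Finally, the degree-$l$ part of $u_k$ has coefficient norm at most $(4d\sqrt s/\sigma)^l/l!\le(ms)^{l/2}/l!$. Hence $\sum_k|u_k|_1^2\le8J(ms)^m\le(8ms)^{2m}$. ∎

### C Proof of Theorem 3

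The recursion solves $\exp(C_\kappa\epsilon_0^{-C})$ programs of size polynomial in $p$, which gives the running time.

We work with the rescaled response, so that $E_ey^2\le\tau^2$. Then $|\beta^*|\le\kappa\tau\le1$ and $|\beta^*|_1^2\le s$. With probability at least $1-\delta$, the following three statements hold:

- The filter is exact.
- The entries of $\widehat\Sigma^1$ and $\widehat M^1$ have error at most $\epsilon/s$.
- The estimates in Step 3 have error at most $\eta/J$.

Testing $X\succeq\beta\beta^\top$ on a sign vector gives $|\beta|_1^2\le|X|_1$. So, on each $\mathcal C_R$, the quantity $\langle X,\Sigma^1\rangle-2\beta^\top M^1$ is estimated to within $3\epsilon$.

**The search succeeds.** Let $R^*$ be the least grid value for which $(\beta^*,\beta^*\beta^{*\top})\in\mathcal C_{R^*}$. Identify $(\beta,X)$ with the matrix

$$Y=\begin{pmatrix}1&\beta^\top\\\beta&X\end{pmatrix},$$

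so that the search minimizes $\|Y\|_F^2$. Follow a branch on which $|c-u^\top\beta^*|\le\sqrt\chi/2$ at every step. The oracle pair stays feasible. Hence every minimizer on this branch has $\|Y\|_F^2\le(1+|\beta^*|^2)^2\le4$.

At an unrecorded minimizer $Y$, the left side of the new constraint equals $u^\top Wu+(u^\top\beta-c)^2>\chi$. That expression is the quadratic form of $Y$ at the vector $(-c,u)$, so it is 2-Lipschitz in Frobenius norm. The next minimizer $Y'$ thus satisfies $\|Y'-Y\|_F\ge3\chi/8$. Since $Y$ has least norm in a convex set containing $Y'$,

$$\|Y'\|_F^2\ge\|Y\|_F^2+\|Y'-Y\|_F^2\ge\|Y\|_F^2+9\chi^2/64.$$

A pair is therefore recorded before depth $30/\chi^2$. The selected pair has $R\le R^*$, and so

$$\langle X,\Sigma^1\rangle-2\beta^\top M^1\le R^e(x^\top\beta^*)-E_ey^2+7\epsilon\qquad\text{for all }e.\tag{10}$$

**The representation is nearly invariant.** Let $Z_e=\beta^\top x+(\operatorname{tr}W\Sigma^e)^{1/2}\xi$. Under $P^e$, it is centered Gaussian with variance $\sigma^2=\langle X,\Sigma^1\rangle\le\kappa^4\tau^2$. The vector $(x,Z_e)$ is Gaussian and $E_e[y\mid x]$ is linear. Hence

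$$E_e[y\mid Z_e]=(\beta^\top M^1/\sigma^2)\,Z_e,$$

read as 0 if $\sigma=0$. It follows that neither of the quantities

$$a_k^\circ=E_e\psi_k^2(\mathrm{clip}\,Z_e),\qquad b_k^\circ=E_e[y\,\psi_k^2(\mathrm{clip}\,Z_e)]$$

depends on $e$.

Let $q=x^\top Wx$. If $E_eq=0$, then $Z=Z_e$ almost surely. Otherwise,

$$E_e(Z-Z_e)^2=E_e(\sqrt q-\sqrt{E_eq})^2\le\frac{\operatorname{Var}_eq}{E_eq}=\frac{2\operatorname{tr}[(W\Sigma^e)^2]}{\operatorname{tr}(W\Sigma^e)}\le2\kappa^2\chi.$$

The map $t\mapsto(\psi_k^2(\mathrm{clip}\,t))_k$ is $(\pi/h)$-Lipschitz into $\ell_1$. By the choice of $\chi$,

$$\sum_k|E_e\nu_k-a_k^\circ|\le\eta,\qquad\sum_k|E_e[y\nu_k]-b_k^\circ|\le\eta.$$

Taking $e=1$ shows that $a$ and $b$ are within $2\eta$ of $a^\circ$ and $b^\circ$ in $\ell_1$. Thus Lemma 1 applies.

**Risk.** We have $(\mathrm{clip}\,t)^2\le t^2$ and $|t-\mathrm{clip}\,t|\le t^2/4$. Clipping $Z_1$ therefore raises its risk by at most $\frac{\sqrt3}2\tau\sigma^2\le\kappa^4\epsilon$. By (7),

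$$F(a,b)\le\sigma^2-2\beta^\top M^1+\kappa^4\epsilon+4h+6\eta.$$

Lemma 1 and (10) bound the excess risk by $(8+\kappa^4)\epsilon$. On the original scale, the excess risk is at most $(8+\kappa^4)\epsilon/\tau^2=\epsilon_0$. The calibration error is at most $\epsilon/\tau\le\epsilon_0$, and parity is unaffected by scaling. ∎

### D Proofs of Theorems 4 and 5

We use a consequence of the 2-to-2 games theorem (Khot et al., 2017, 2023; Dinur et al., 2018). For every fixed $c'>0$, it is NP-hard to distinguish $p$-vertex graphs with an independent set of size at least $p/4$ from those with none of size $c'p$. The published completeness constant is any number below $1-1/\sqrt2$, and vertex weights are removed by duplicating vertices. It therefore suffices to find an independent set of linear size in a graph of the first kind.

By taking disjoint copies, we may assume that $4\mid p$ and that $\mu=(2p)^{-1/2}$ is rational. Let $A$ be the adjacency matrix. Write $P(\Sigma,M)$ for the centered Gaussian law with $E[xx^\top]=\Sigma$, $E[xy]=M$ and $Ey^2=1$. This law exists when $M^\top\Sigma^{-1}M\le1$.

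*Proof of Theorem 4.* Let $\mathcal E_{all}$ consist of all laws $P(I+D,\mu\mathbf1)$, where $D$ is symmetric, is supported on edges, and has $\|D\|_{op}\le1/2$. The training environments are $D=0$ and $D=A/(2p)$.

The invariant sets are exactly the independent sets, and Condition 4.1 holds. An independent set $S$ has risk $1-|S|/(2p)$. So the oracle risk is at most $7/8$, and a set as in (a) is independent of size at least $2cp$.

Now let $\beta$ be as in (b), so that $\sum_j(2\mu\beta_j-\beta_j^2)\ge c$. This forces $|\beta|\le\sqrt2$. Let $U=\{j:\beta_j\ge c\mu/2\}$. The terms outside $U$ sum to at most $c/2$, and every term is at most $\mu^2$. Hence $|U|\ge cp$.

Compute a maximal matching within $U$, and suppose that it covers at least $cp/2$ vertices. Let $D$ be half its adjacency matrix. Then

$$\beta^\top D\beta\ge(cp/4)(c\mu/2)^2=c^3/32.$$

In the environment with covariance $\Sigma$, the calibration error in (b) equals

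$$\sqrt{2/\pi}\ \frac{|\mu\mathbf1^\top\beta-\beta^\top\Sigma\beta|}{(\beta^\top\Sigma\beta)^{1/2}},\qquad\text{where }\beta^\top\Sigma\beta\le3.$$

For $\Sigma=I$ or $\Sigma=I+D$, this is at least $\sqrt{2/(3\pi)}\,c^3/64>c^3/200$, a contradiction. So the unmatched vertices of $U$ form an independent set of size at least $cp/2$. ∎

*Proof of Theorem 5.* Let $k=p/4$. Draw weights $a_1,\dots,a_p$ independently and uniformly from $\{1,\dots,2p\}$. By the isolation lemma (Mulmuley et al., 1987), any nonempty family of subsets has a unique member of least weight with probability at least $1/2$. On that event, there is an integer $\omega\le a^\top\mathbf1$ such that exactly one independent set $S^*$ has size $k$ and weight $\omega$. We try all values of $\omega$ and check the resulting sets, so we may assume that $\omega$ is correct.

**Training environments for (a).** Take $P(I,\mu\mathbf1)$, $P(I+A/(2p),\mu\mathbf1)$, and

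$$P\Big(I+\frac{gg^\top}{4|g|^2},\ \mu\mathbf1+\frac{\mu r\,g}{4|g|^2}\Big)\qquad\text{for }(g,r)=(\mathbf1,k)\text{ and }(g,r)=(a,\omega).$$

These laws exist, because $r\le|g|\sqrt p$ gives $|M|<1$.

In the first environment, the regression coefficient on $x_S$ is $\mu\mathbf1_S$. It is the same in the second exactly when $S$ is independent. For nonempty $S$, it is the same in the last two exactly when $g^\top\mathbf1_S=r$ for both choices of $(g,r)$. So $S^*$ is the only nonempty set that is invariant on $\mathcal E_{tr}$.

**Training environments for (b).** Consider the following quadratic forms in $\beta$:

$$\beta_j\beta_l\ \ (\{j,l\}\text{ an edge}),\qquad\beta_j(k\beta_j-\mathbf1^\top\beta)\ \ (j\in[p]),\qquad((ka-\omega\mathbf1)^\top\beta)^2.$$

Take $P(I,\mu\mathbf1)$. For each form, also take $P(I+D,\mu\mathbf1)$, where $D$ is its matrix scaled by a positive rational to have norm at most $1/2$.

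A representation $V^\top x$ is invariant on $\mathcal E_{tr}$ exactly when all the forms vanish on the column span of $V$. A nonzero common zero has $\mathbf1^\top\beta\ne0$, so we may scale it to $\mathbf1^\top\beta=k$. It is then the indicator of an independent set of size $k$ and weight $\omega$. The only nontrivial invariant representation is therefore $\mathbf1_{S^*}^\top x$, up to scale.

**Decoding.** In both cases, add the single unseen environment $P(I,\mu\mathbf1_{S^*})$. The representations found above remain invariant, and the oracle is $f^*=\mu\mathbf1_{S^*}^\top x$. In this environment, $f^*\sim N(0,1/8)$ and $y-f^*$ is independent of $x$.

A successful rule thus has $E(f-f^*)^2\le1/100$ for $x\sim N(0,I)$. Since $(|t|-1)_+\le t^2/4$,

$$E(\mathrm{clip}\,f-f^*)^2\le\frac1{100}+E(|f^*|-1)_+^2\le\frac1{100}+\frac3{1024}<0.115^2.$$

By Bessel's inequality, $E[x\,\mathrm{clip}\,f(x)]$ is within $0.115$ of $\mu\mathbf1_{S^*}$. With $O(p)$ evaluations of $f$, we estimate this vector to within $0.01$ with probability at least $0.99$. Thresholding the estimate at $\mu/2$ gives a set $S'$ with $|S'\triangle S^*|\,\mu^2/4\le1/64$. That is, $|S'\triangle S^*|\le p/8$.

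Every edge within $S'$ has an endpoint outside $S^*$. Deleting a maximal matching from $S'$ therefore leaves an independent set of size at least

$$|S'|-2|S'\setminus S^*|=k-|S'\triangle S^*|\ge p/8.\qquad∎$$

## References

Arjovsky, M., Bottou, L., Gulrajani, I. and Lopez-Paz, D. (2019). Invariant risk minimization. arXiv:1907.02893.

Barak, B., Raghavendra, P. and Steurer, D. (2011). Rounding semidefinite programming hierarchies via global correlation. *FOCS*.

Bertsimas, D. and Popescu, I. (2005). Optimal inequalities in probability theory: a convex optimization approach. *SIAM J. Optim.* 15.

Chandrasekaran, G., Gkrinias, G., Klivans, A., Stavropoulos, K. and Vasilyan, A. (2026). Iterative Chow filtering for learning with distribution shift. arXiv:2605.17251.

Diakonikolas, I., Kane, D. and Nelson, J. (2010). Bounded independence fools degree-2 threshold functions. *FOCS*.

Diakonikolas, I., Kane, D. and Zarifis, N. (2020). Near-optimal SQ lower bounds for agnostically learning halfspaces and ReLUs under Gaussian marginals. *NeurIPS*.

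Dinur, I., Khot, S., Kindler, G., Minzer, D. and Safra, M. (2018). Towards a proof of the 2-to-1 games conjecture? *STOC*.

Eban, E., Mezuman, E. and Globerson, A. (2014). Discrete Chebyshev classifiers. *ICML*.

Eskenazis, A. and Ivanisvili, P. (2020). Dimension independent Bernstein–Markov inequalities in Gauss space. *J. Approx. Theory* 253. arXiv:1808.01273.

Fan, J., Fang, C., Gu, Y. and Zhang, T. (2024). Environment invariant linear least squares. *Ann. Statist.* 52.

Farnia, F. and Tse, D. (2016). A minimax approach to supervised learning. *NeurIPS*.

Gollakota, A., Klivans, A. and Kothari, P. (2023). A moment-matching approach to testable learning and a new characterization of Rademacher complexity. *STOC*.

Gu, Y., Fang, C., Xu, Y., Guo, Z. and Fan, J. (2025). Fundamental computational limits in pursuing invariant causal prediction and invariance-guided regularization. arXiv:2501.17354.

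Guruswami, V. and Sinop, A. (2012). Faster SDP hierarchy solvers for local rounding algorithms. *FOCS*.

Hébert-Johnson, Ú., Kim, M., Reingold, O. and Rothblum, G. (2018). Multicalibration: calibration for the (computationally-identifiable) masses. *ICML*.

Kalai, A., Klivans, A., Mansour, Y. and Servedio, R. (2008). Agnostically learning halfspaces. *SIAM J. Comput.* 37.

Khot, S., Minzer, D. and Safra, M. (2017). On independent sets, 2-to-2 games, and Grassmann graphs. *STOC*.

Khot, S., Minzer, D. and Safra, M. (2023). Pseudorandom sets in Grassmann graph have near-perfect expansion. *Ann. of Math.* 198.

Klivans, A., Stavropoulos, K. and Vasilyan, A. (2024). Testable learning with distribution shift. *COLT*.

Li, S. and Zhang, L. (2024). FAIRM: learning invariant representations for algorithmic fairness and domain generalization with minimax optimality. arXiv:2404.01608.

Lovász, L. (1979). On the Shannon capacity of a graph. *IEEE Trans. Inform. Theory* 25.

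Mendel, M. and Naor, A. (2014). Nonlinear spectral calculus and super-expanders. *Publ. Math. IHÉS* 119.

Mulmuley, K., Vazirani, U. and Vazirani, V. (1987). Matching is as easy as matrix inversion. *Combinatorica* 7.

Peters, J., Bühlmann, P. and Meinshausen, N. (2016). Causal inference by using invariant prediction: identification and confidence intervals. *J. R. Statist. Soc. B* 78.

Pfister, N., Williams, E., Peters, J., Aebersold, R. and Bühlmann, P. (2021). Stabilizing variable selection and regression. *Ann. Appl. Statist.* 15.

Pitt, L. and Valiant, L. (1988). Computational limitations on learning from examples. *J. ACM* 35.

Weissler, F. (1979). Two-point inequalities, the Hermite semigroup, and the Gauss–Weierstrass semigroup. *J. Funct. Anal.* 32.

Zhang, X., Mazumder, R. and Taeb, A. (2026). Convex mixed-integer programming for invariant predictions from multi-environment data. arXiv:2610.38942.

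Zhou, Y., Li, B., Hu, H.-M., Wang, H., Zhang, X. and Zhang, R. (2026). Is spurious correlation removal always learnable? arXiv:2606.12930.
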